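# Sharp polynomial relaxation times for radial updates on anisotropic heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial updates were introduced to make the hybrid Monte Carlo (HMC) algorithm converge exponentially on non-compact spaces. The existing proofs need sufficient decay of the target along every ray, which fails even for independent heavy-tailed coordinates, and they do not control the dependence on the dimension. We overcome both restrictions. Consider any centred product of $n$ Student-$t$ factors in linear forms, with tail index at least $\nu>0$ and condition number $\kappa$. We prove that the HMC, alternated with the plain update $x\mapsto \mathrm e^\gamma x$, relaxes in $\mathcal O(\kappa\,n^{\max(1,2/\nu)})$ steps, with an extra logarithm at $\nu=2$. The algorithm uses neither the index nor the directions of the tails. For regression posteriors and interacting heavy-tailed spins, a bound of the same form is the additive cost of passing from a compact region to the whole space. Finally, we prove a matching lower bound for every reversible local sampler combined with every radial update.

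## 1 Introduction

Local Markov chain Monte Carlo (MCMC) methods, including the HMC [3], do not converge exponentially on heavy-tailed targets [5, 6]. Kennedy and Yu [2] proposed to add an update of the radius $|x|$, a move also known in statistics [4]. Ostmeyer [1] turned this into a general prescription: substitute $|x|=f(z)$ so that the effective potential grows exponentially along every ray, and perform a random walk in $z$. The aim is that a sampler which works on compact regions should then work on the whole space.

Two obstacles remain. The proofs do not say how the rate depends on the dimension $d$. Moreover, the substitution need not exist. For
$$p(x)\propto\prod_{i=1}^d(1+x_i^2)^{-(1+\nu)/2}\tag{1}$$
with $d\ge1+\nu$, the radial density along a coordinate axis is not normalisable in any variable.

Other approaches share the second restriction. The exponential convergence theorems for isotropic transformations [7], stereographic projections [8, 9] and diffeomorphic contractions [10] need $p(x)=\mathcal O(|x|^{-d-\beta})$ for some $\beta>0$. The polynomial mixing bounds of Ref. [11] need convex level sets. The target (1) has neither property. Weak Poincaré inequalities do apply, and the exponent $2/\nu$ is familiar from them [13], but they yield only polynomial convergence in time [12].

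This work has three main results. Theorem 1 shows that the simplest radial update reduces convergence on $\mathbb R^d$ to convergence on an explicit compact region, at an additive polynomial cost. It allows the tails to follow exponentially many subspaces. Theorem 2 removes the compact region for all centred products of Student-$t$ factors. Theorem 3 shows that the resulting exponent $\max(1,2/\nu)$ is optimal, even if the radius is sampled exactly.

The core of the proof is a Poincaré inequality in which only the radial derivative carries a growing weight. In the classical inequalities for heavy tails [14], all derivatives do. We borrow the Lyapunov approach to such inequalities [25] and the convexity of latent scale variables found by Brydges and Spencer [15]. Other borrowed tools are credited where they appear.

Section 2 explains the mechanism informally. Section 3 contains the statements and main proofs, and section 4 concludes. The remaining proofs are in appendices A and B.

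## 2 The algorithm

We analyse the log-normal update of Ref. [1] without modification. The target is $p\propto\mathrm e^{-V}$ on $\mathbb R^d$.

> **Algorithm 1** (one step of the chain $\mathcal{RP}$).
>
> 1. *Radial update $\mathcal R$.* Draw $\gamma\sim\mathcal N(0,\sigma^2)$. Replace $x$ by $\mathrm e^\gamma x$ with probability $\min\big(1,\mathrm e^{V(x)-V(\mathrm e^\gamma x)+d\gamma}\big)$.
> 2. *Local update $\mathcal P$.* Apply one step of a local sampler, such as the HMC.

### 2.1 Basic idea

The following picture is heuristic and is not used in the proofs. Take the target (1) and a configuration in which $x_1$ is huge. Radial updates alone cannot bring $x_1$ back, because the Jacobian penalises shrinking the other coordinates. The local sampler barely changes $x_1$.

Together they act as a ratchet. A rescaling by $1\pm d^{-1/2}$ is accepted, after which the local sampler restores the small coordinates and leaves $x_1$ almost unchanged. Thus $\ln|x_1|$ performs a random walk with steps $d^{-1/2}$ in a linear potential, and it relaxes in about $d$ steps.

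There is a second slow mode. The largest coordinates typically have size $d^{1/\nu}$, and rescaling does not change their ratios. Local diffusion changes them in about $d^{2/\nu}$ steps. Our results say that nothing is slower than these two modes, up to a logarithm where they cross.

### 2.2 Applications and examples

Our main class of potentials is
$$V(x)=\sum_{j=1}^n\frac{b_j}2\ln\big(1+(a_j\cdot x-y_j)^2\big),\qquad b_j\ge1+\nu .\tag{2}$$
For $y=0$ these are the products of Student-$t$ experts [21]. With data $y$ they are posteriors of robust regression or of heavy-tailed Markov random fields.

A lattice example is the gradient field $V(\phi)=\frac{1+\nu}2\sum_{\langle ik\rangle}\ln(1+(\phi_i-\phi_k)^2)$ with Dirichlet boundary conditions. Any set of sites can be lifted to a great height at only logarithmic cost, so the number of heavy directions is exponential in the volume. One global rescaling handles all of them. On a cubic lattice of fixed dimension, side $L$ and $n$ bonds, corollary 3.8 gives a relaxation time of $\mathcal O(L^2n^{\max(1,2/\nu)})$ trajectories for $\nu\ne2$.

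We also treat heavy-tailed spins with general interactions. An example is (1) multiplied by $\exp\big(\sum_{ik}J_{ik}\tanh x_i\tanh x_k\big)$, where $J$ is symmetric with bounded absolute row sums.

## 3 Formal derivation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(p)$ norm, and $D=x\cdot\nabla$. Constants $c,C>0$ depend only on the parameters $\nu,b,\alpha$ introduced below. A *test function* is a bounded Lipschitz function $f$ for which $Df$ is bounded.

### 3.1 Radial update and exponential convergence

**Definition 3.1** (Relaxation time). Let $\operatorname{Var}_Bh=\inf_{m\in\mathbb R}\int_B(h-m)^2\,\mathrm dp$. For a $p$-invariant kernel $K$, the relaxation time $\tau_B(K)\in[0,\infty]$ on $B$ is the best constant in
$$\operatorname{Var}_B(Kf)\le\tau_B(K)\,\big(\|f\|^2-\|Kf\|^2\big),\qquad f\in L^2(p).$$
We put $\tau=\tau_{\mathbb R^d}$.

*Remark.* If $\lambda$ is the norm of $K$ on mean-zero functions, then $1+\tau=1/(1-\lambda^2)$. Each step therefore reduces the $\chi^2$ distance to $p$ by at least a factor $1+1/\tau$. Every observable in $L^2(p)$ has integrated autocorrelation time at most $2\tau+\frac32$.

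**Definition 3.2** (Local Doeblin condition). A $p$-invariant kernel $\mathcal P$ satisfies the local Doeblin condition (LDC) at scale $\delta\in(0,1]$ with constant $\alpha>0$ if it preserves bounded continuous functions and
$$\|\mathcal P(x,\cdot)-\mathcal P(x',\cdot)\|_{\rm TV}\le1-\alpha\quad\text{whenever }|x-x'|\le\delta .$$

**Definition 3.3** (Heavy-tailed potentials). Fix $\nu>0$ and $b\ge1+\nu$.

(a) A *Student potential* has the form (2) with $b_j\in[1+\nu,b]$. The matrix $A$ with non-zero rows $a_j$ satisfies $\kappa^{-1}\preceq A^TA\preceq1$. We set $\rho=\max_J|Ax_J|$, where $x_J=A_J^{-1}y_J$ and $J$ runs over all sets of $d$ linearly independent rows.

(b) A *coordinatewise potential* is any smooth normalisable $V$ with $|D^2V|\le bd$ and $|\nabla DV|\le b\sqrt d$ such that, in some orthonormal basis,
$$x_i\partial_iV(x)\ge1+\nu-\frac b{1+x_i^2}\qquad\text{for all }x\text{ and }i.$$
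In this case we set $n=d$, $A=1$, $\kappa=1$, $y=0$ and $\rho=0$.

In both cases the radial update uses $\sigma=(n+|y|^2)^{-1/2}$. We further define
$$N=n(1+\rho^2),\qquad \Phi_\nu(N)=\begin{cases}N^{2/\nu}&\nu<2,\\ N\ln(\mathrm eN)&\nu=2,\\ N&\nu>2.\end{cases}$$
For a large constant $\Gamma\ge1$, put
$$\Lambda=\Gamma\,\Phi_\nu(N),\qquad B=\{x:|Ax|\le2\sqrt\Lambda\},\qquad \mathcal H(f)=\kappa\Lambda\|\nabla f\|^2+\|Df\|^2 .$$

*Remark.* Every row belongs to some $J$, so $|y_j|\le\rho$ and $\sigma^{-2}\le N\le\Lambda$. Both classes satisfy (see appendix A)
$$|D^2V|\le C\sigma^{-2},\qquad|\nabla DV|\le C\sigma^{-1}.\tag{3}$$
The form $\mathcal H$ has a geometric meaning: $\kappa\Lambda+xx^T$ is the inverse metric of hyperbolic space. The next lemma shows that algorithm 1 controls diffusion in this geometry.

**Lemma 3.4** (From the chain to derivatives). *Let $V$ be any smooth potential satisfying (3) with $\sigma\le1$, and let $\mathcal P$ satisfy the LDC. For bounded continuous $f$, put $h=\mathcal{RP}f$ and $\mathcal D=\|f\|^2-\|h\|^2$. Then there is a test function $F$ with*
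$$\|F-h\|^2+\delta^2\|\nabla F\|^2+\sigma^2\|DF\|^2\le C\mathcal D .$$

*Remark.* Andrieu and Power [17] transfer Poincaré inequalities to Markov chains with smoothing kernels. We use a pointwise inequality of Hajłasz type [18] instead, which needs only overlap.

*Proof.* Let $K=\mathcal{RP}$. Call a path admissible if $\dot x=\beta(t)x+e(t)$ with piecewise constant controls $|\beta|\le\sigma$ and $|e|\le\mathrm e^{-3}\delta$. An admissible path of duration at most one leads from $x$ to a point $\tilde x=\mathrm e^sx'$ with $|s|\le\sigma$ and $|x'-x|\le\mathrm e^{-2}\delta$.

We first show that $K(x,\cdot)$ and $K(\tilde x,\cdot)$ overlap. Put $E_x(z)=V(\mathrm e^zx)-dz$. Let $I=[\sigma,2\sigma]$ if $E_x'(0)\le0$, and $I=[-2\sigma,-\sigma]$ otherwise. By (3), both $E_x'$ and $E_{x'}'$ differ from $E_x'(0)$ by at most $C/\sigma$ on $[-2\sigma,2\sigma]$. For $z\in I$ we have $zE_x'(0)\le0$ and $(z-s)E_x'(0)\le0$. Hence
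$$E_x(z)-E_x(0)\le C,\qquad E_{x'}(z)-E_{x'}(s)\le C .$$
The radial moves $x\to\mathrm e^zx$ and $\tilde x\to\mathrm e^zx'$ therefore both have density at least $c/\sigma$ in $z\in I$. Their end points are within distance $\delta$. By the LDC, $K(x,\cdot)$ and $K(\tilde x,\cdot)$ dominate a common measure $\omega$ of mass at least a constant $c_0>0$.

Define the bounded continuous function $g=\big((K(f^2)-h^2)/c_0\big)^{1/2}$, so that $\|g\|^2=\mathcal D/c_0$. The triangle inequality in $L^2(\omega)$, applied to $f-h(x)$ and $f-h(\tilde x)$, gives
$$|h(x)-h(\tilde x)|\le g(x)+g(\tilde x).\tag{4}$$
Now set
$$F(x)=\inf\Big[h(x(0))+g(x(0))+4\int g(x(t))\,\mathrm dt\Big],$$
where the infimum runs over admissible paths of any duration that end at $x$. The trivial path gives $F\le h+g$.

For a lower bound, cut a path into time intervals of length $\frac12$ and a shorter remainder. In each full interval choose a point $x^k$ that minimises $g$. Consecutive points of $x(0),x^1,x^2,\dots,x$ are at most one time unit apart, and $\sum_kg(x^k)\le2\int g$. Summing (4) gives $F\ge h-g$.

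Extending paths along straight lines shows that $F$ is Lipschitz with $\delta|\nabla F|\le4\mathrm e^3g$ almost everywhere. Extending them along rays gives $\sigma|DF|\le4g$. ∎

**Lemma 3.5** (Ratchet inequality). *If $\Gamma$ is large enough in terms of $\nu$ and $b$, then every potential of definition 3.3 and every test function $f$ satisfy*
$$\int_{\mathbb R^d\setminus B}f^2\,\mathrm dp\le\tfrac12\|f\|^2+C\mathcal H(f).$$

*Proof.* Multiplying by cut-offs $\theta(|x|/R)$ and mollifying approximates $f$ in the norm $(\|f\|^2+\mathcal H(f))^{1/2}$. We may therefore take $f\in C_c^\infty$. The linear map $x\mapsto(A^TA)^{1/2}x$ commutes with $D$ and increases $|\nabla f|^2$ by at most a factor $\kappa$. We may therefore also assume $A^TA=1$ and $\kappa=1$.

In this proof, constants do not depend on $\Gamma$. The symbol $\varepsilon$ denotes quantities that tend to zero as $\Gamma\to\infty$, uniformly in the potential.

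*Step 1: the profile.* Define
$$\chi(w)=\frac\nu2\int_0^1\frac{s^{\nu/2-1}}{1+s\Lambda w}\,\mathrm ds .$$
The function $\chi$ is decreasing, and $w\chi(w)$ is increasing and concave. Integration by parts in $s$ gives
$$\nu\chi(w)+2w\chi'(w)=\frac\nu{1+\Lambda w}.\tag{5}$$
With $\beta=\min(\nu,1)$ we have
$$(1+\Lambda w)^{-1}\le\chi(w)\le\min\big(1,\;C(1+\Lambda w)^{-\beta/2}\big).\tag{6}$$
For the last bound, replace $\nu$ by $\beta$, which increases $\chi$, and extend the integral to infinity. In the three regimes of $\nu$, the value $\chi(1)$ is at most $C\Lambda^{-\nu/2}$, $\ln(1+\Lambda)/\Lambda$ and $C/\Lambda$, respectively. Thus $N\chi(1)\le\varepsilon$.

We will construct weights $w_1,\dots,w_n$, jointly distributed with $x\sim p$, and a vector field $u$. Write
$$\chi_j=\chi(w_j),\qquad S=\sum_j(1+\Lambda w_j)^{-1},\qquad X=\mathbb E[f^2S],\qquad\mathcal H=\mathcal H(f).$$
The construction will satisfy
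$$\nu X\le\varepsilon\|f\|^2+2\,\mathbb E[f\,u\cdot\nabla f],\tag{7}$$
$$\mathbb E[f^2|x-u|^2]\le C\Lambda\,(X+\mathcal H+\|f\|^2),\tag{8}$$
$$\int_{\mathbb R^d\setminus B}f^2\,\mathrm dp\le C(X+\mathcal H).\tag{9}$$

These three bounds suffice. Since $u\cdot\nabla f=Df-(x-u)\cdot\nabla f$, (7) and (8) give
$$\nu X\le\varepsilon\|f\|^2+C\sqrt{\mathcal H\,(X+\mathcal H+\|f\|^2)}.$$
By Young's inequality, for every $\eta>0$ and all sufficiently large $\Gamma$,
$$X\le\eta\|f\|^2+C_\eta\mathcal H .\tag{10}$$
Inserting this into (9) with small $\eta$ proves the lemma.

*Step 2: coordinatewise potentials.* Take $w_i=x_i^{-2}$ and $u_i=\chi_ix_i$. Then $\partial_iu_i=\chi_i-2w_i\chi'(w_i)$ is bounded. Using (5) and $\chi(w)\min(1,w)\le\chi(1)$, we get
$$u\cdot\nabla V-\operatorname{div}u\ge\nu S-bd\,\chi(1).$$
Integration against $f^2p$ gives (7). By (6), $|x-u|^2\le\Lambda S$, which gives (8). Finally, $S\ge|x|^2/(|x|^2+\Lambda)$ gives (9).

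*Step 3: the flow for Student potentials.* Put $r=Ax-y$ and $w_j=\mathrm e^{t_j}$. The density
$$\Pi(x,t)\propto\exp\Big(\tfrac12\sum_j\big[b_jt_j-w_j(1+r_j^2)\big]\Big)$$
on $\mathbb R^d\times\mathbb R^n$ has $x$-marginal $p$, and $\mathbb E[w_j\mid x]=b_j/(1+r_j^2)\le b$. Let
$$W=\operatorname{diag}(w_j),\qquad Q=A^TWA,\qquad\mu=Q^{-1}A^TWy .$$
Given $t$, the vector $z=x-\mu$ has law $\mathcal N(0,Q^{-1})$. The residual $r^0=A\mu-y$ satisfies $A^TWr^0=0$.

For every positive definite $M$ we have $(A^TMA)^{-1}\preceq A^TM^{-1}A$. Indeed, the two quadratic forms at $x$ are the maxima of $2Ax\cdot v-v^TMv$ over the range of $A$ and over $\mathbb R^n$. Taking $M=1+s\Lambda W$ gives
$$(1+s\Lambda Q)^{-1}\preceq A^T(1+s\Lambda W)^{-1}A .$$
Subtracting this from the identity gives the opposite inequality for the function $w/(1+s\Lambda w)$. We integrate over $s$ and use $|a_j|\le1$. With $G=W\chi(W)$, this yields
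$$\operatorname{tr}(1+\Lambda Q)^{-1}\le S,\qquad\operatorname{tr}\chi(Q)\le\sum_j\chi_j,\qquad Q\chi(Q)\succeq A^TGA.\tag{11}$$

Define
$$u=\chi(Q)z+k,\qquad k=2Q^{-1}A^TGr^0,$$
and let $Z$ be the vector field with components $\dot x=-u$ and $\dot t_j=2\chi_j$. Since $A^TWr=Qz$,
$$\frac{\operatorname{div}(\Pi Z)}\Pi=-\operatorname{tr}\chi(Q)+u\cdot Qz-r^TGr+\sum_j\big[2w_j\chi'(w_j)+(b_j-w_j)\chi_j\big].$$
When we insert $r=Az+r^0$, the terms linear in $z$ cancel:
$$u\cdot Qz-r^TGr=z^T\big(Q\chi(Q)-A^TGA\big)z-(r^0)^TGr^0 .$$

Cramer's rule and the Cauchy–Binet formula give Jacobi's representation (see [22])
$$\mu=\sum_Jq_Jx_J,\qquad q_J\propto\det(A_J)^2\prod_{j\in J}w_j,\qquad\sum_Jq_J=1.\tag{12}$$
Hence $|\mu|\le\rho$ and $|r^0_j|\le2\rho$. Together with (5) and (11), this shows
$$\frac{\operatorname{div}(\Pi Z)}\Pi\ge\nu S-(1+4\rho^2)\sum_jw_j\chi_j .$$
By Jensen's inequality, $\mathbb E[w_j\chi_j\mid x]\le b\chi(b)\le b\chi(1)$. Integration against $f^2\Pi$ now gives (7). There are no boundary terms, because $Z$ is bounded on the support of $f$ and $\Pi$ decays exponentially in $t$.

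*Step 4: distance to the radial field.* Write $x-u=v+\mu-k$, where $v=Hz$ and $H=1-\chi(Q)$.

Differentiating $A^TWr^0=0$ gives $\partial_{t_j}\mu=-w_jr_j^0Q^{-1}a_j$, so $k=-2\sum_j\chi_j\partial_{t_j}\mu$. By (12), $\partial_{t_j}\mu$ is the covariance of $1_{j\in J}$ and $x_J$ under $q$, and its norm is at most $\rho/2$. Using (6) and Hölder's inequality,
$$|\mu-k|^2\le\rho^2\Big(1+\sum_j\chi_j\Big)^2\le C\rho^2n^{2-\beta}(1+S)\le C\Lambda(1+S).$$

By (6) we also have $0\preceq H\preceq1$ and $Q^{-1}H\preceq\Lambda(1+\Lambda Q)^{-1}$. Gaussian integration by parts at fixed $t$, followed by (11), gives
$$\begin{aligned}\mathbb E[f^2|v|^2]&=\mathbb E[f^2\operatorname{tr}(Q^{-1}H^2)]+2\,\mathbb E[f\,\nabla f\cdot Q^{-1}Hv]\\&\le\Lambda X+2\Lambda\|\nabla f\|\,\mathbb E[f^2|v|^2]^{1/2}.\end{aligned}$$
Thus $\mathbb E[f^2|v|^2]\le\Lambda(2X+4\mathcal H)$, and (8) follows.

If $S<\frac12$, then every $w_j$ exceeds $1/\Lambda$. In that case $Q\succeq1/\Lambda$ and $H\succeq1-\chi(1/\Lambda)\ge c$. If in addition $x\notin B$, then $|z|\ge2\sqrt\Lambda-\rho\ge\sqrt\Lambda$. Therefore $1_{x\notin B}\le2S+C|v|^2/\Lambda$, which gives (9). ∎

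**Theorem 1** (Cost of the tails). *Let $V$ be a Student potential or a coordinatewise potential, and fix $\Gamma=\Gamma(\nu,b)$ as in lemma 3.5. For every sampler $\mathcal P$ that satisfies the LDC at scale $\delta$,*
$$\tau(\mathcal{RP})\le8\,\tau_B(\mathcal P)+C\,\frac{\kappa\,\Phi_\nu(N)}{\delta^2}.$$

*Remark.* Neither reversibility nor a drift condition is required of $\mathcal P$. The first term accounts for barriers inside $B$, which these targets can have.

The parameter $\rho$ can be large if some $A_J$ is nearly singular. If all rows are a common multiple of vectors $e_i$ or $e_i-e_k$, as for lattice fields, each $x_J$ is determined along a spanning tree. In that case $\rho\le\sqrt n\sum_j|y_j|$.

*Proof.* Applying lemma 3.5 to $F-m$ and optimising over constants $m$ gives
$$\operatorname{Var}F\le2\operatorname{Var}_BF+C\mathcal H(F)$$
for all test functions. Take $f,h,F,\mathcal D$ as in lemma 3.4. Then $\mathcal H(F)\le C\kappa\Lambda\delta^{-2}\mathcal D$.

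The reversible operator $\mathcal R$ is positive semidefinite, by the argument of Ref. [23]. On each ray, its accepted part has the kernel $\varphi_\sigma(z-z')\min(\mathrm e^{-E(z)},\mathrm e^{-E(z')})$, where $\varphi_\sigma$ is the proposal density. This is a product of positive semidefinite kernels, and rejections add a non-negative multiplication operator. Hence $(1-\mathcal R)^2\preceq1-\mathcal R^2$, and
$$\|h-\mathcal Pf\|^2\le\|\mathcal Pf\|^2-\|h\|^2\le\mathcal D .$$
We also have $\|f\|^2-\|\mathcal Pf\|^2\le\mathcal D$. Therefore
$$\operatorname{Var}_BF\le2\operatorname{Var}_B(\mathcal Pf)+2\|F-\mathcal Pf\|^2\le(2\tau_B(\mathcal P)+C)\,\mathcal D .$$
The claim follows from $\operatorname{Var}h\le2\operatorname{Var}F+C\mathcal D$ and the density of bounded continuous functions in $L^2(p)$. ∎

### 3.2 Unconditional convergence

For $y=0$ no assumption about $B$ is needed, although $V$ is not convex. The reason is that the latent variables $t$ have a log-concave law [15]. The next lemma, proved in appendix A, makes this quantitative.

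**Lemma 3.6** (Latent variables). *If $y=0$, the $t$-marginal of $\Pi$ satisfies $\operatorname{Var}\phi\le C\,\mathbb E|\nabla_t\phi|^2$ for all bounded locally Lipschitz $\phi$.*

**Theorem 2** (Polynomial relaxation). *Every Student potential with $y=0$ satisfies*
$$\operatorname{Var}f\le C\int\Big(\kappa\,\Phi_\nu(n)\,|\nabla f|^2+(x\cdot\nabla f)^2\Big)\,\mathrm dp\tag{13}$$
*for all test functions $f$. Consequently, every $\mathcal P$ that satisfies the LDC at scale $\delta$ has*
$$\tau(\mathcal{RP})\le C\,\frac{\kappa\,\Phi_\nu(n)}{\delta^2}.$$

*Proof.* We keep the reductions and notation from the proof of lemma 3.5. Now $\mu=0$ and $N=n$. Put $\bar f(t)=\mathbb E[f\mid t]$. Gaussian integration by parts gives
$$\partial_{t_j}\bar f=-\tfrac12w_j\operatorname{Cov}\big(f,(a_j\cdot x)^2\,\big|\,t\big)=-\tfrac12w_j\,\mathbb E\big[(a_j\cdot x)\,a_j^TQ^{-1}\nabla f\,\big|\,t\big].$$
Since $w_ja_j^TQ^{-1}a_j\le1$, the Cauchy–Schwarz inequality yields
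$$|\nabla_t\bar f|^2\le\tfrac14\sum_jw_j\,\mathbb E\big[(a_j^TQ^{-1}\nabla f)^2\,\big|\,t\big]=\tfrac14\,\mathbb E\big[\nabla f^TQ^{-1}\nabla f\,\big|\,t\big].$$

Let $\zeta=(1-2S)_+$. Wherever $\zeta>0$ we have $Q^{-1}\preceq\Lambda$. Moreover $(1-\zeta)^2\le2S$, and $|\nabla_tS|\le S$ implies $|\nabla_t\zeta|^2\le2S$. The Gaussian Poincaré inequality and lemma 3.6 give
$$\operatorname{Var}(\zeta f)=\mathbb E\big[\zeta^2\operatorname{Var}(f\mid t)\big]+\operatorname{Var}(\zeta\bar f)\le C\big(\Lambda\|\nabla f\|^2+X\big).$$
It follows that $\operatorname{Var}f\le2\operatorname{Var}(\zeta f)+4X\le C(\mathcal H+X)$, with $C$ independent of $\Gamma$.

Choose $\eta$ small in (10), and then $\Gamma$ large. We obtain $\operatorname{Var}f\le\frac12\|f\|^2+C\mathcal H(f)$. This extends to all test functions by approximation, and applying it to $f-\mathbb Ef$ proves (13). The bound on $\tau$ follows by applying (13) to the function $F$ of lemma 3.4. ∎

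It remains to verify the LDC for the usual samplers. This is done in appendix A.

**Lemma 3.7** (Local samplers). *For every Student potential, the following samplers satisfy the LDC with $\alpha=\frac14$.*

*(a) Random walk Metropolis with proposal $\mathcal N(x,\epsilon^2)$ and $\epsilon\le cn^{-1/2}$, at scale $\delta=c\epsilon$.*

*(b) The Metropolis-adjusted leapfrog HMC with unit masses, trajectory length $T\le c$ and step size $\epsilon\le cn^{-3/4}$, at scale $\delta=cT$. If $AA^T$ has absolute row sums bounded by a constant, $\epsilon\le cn^{-1/2}$ suffices.*

**Corollary 3.8** (HMC convergence). *For every Student potential with $y=0$, the HMC with radial updates has relaxation time $\mathcal O(\kappa\,\Phi_\nu(n))$, using $\mathcal O(n^{3/4})$ force evaluations per trajectory.*

### 3.3 Optimality

One might hope to lower the exponent with a better substitution, or by tuning $\sigma$. The next theorem, proved in appendix B, rules this out.

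**Theorem 3** (Lower bound for all radial updates). *Let $p$ be the product (1) with $d\ge d_0(\nu)$. Let $\mathcal P$ be any $p$-reversible kernel with $\int(x_i'-x_i)^2\,\mathcal P(x,\mathrm dx')\le\Delta^2$ for all $x$ and $i$. Then $\tau(\mathcal P)=\infty$. Moreover, every $p$-invariant kernel $\mathcal R'$ that preserves $x/|x|$ satisfies*
$$1+\tau(\mathcal R'\mathcal P)\ge c\,\max\big(d,\;d^{2/\nu}/\Delta^2\big).$$

*Remark.* The kernel $\mathcal R'$ may be an exact radial heat bath, or any number of radial updates with any substitution.

**Corollary 3.9** (Exact scaling). *On the target (1), with the parameters of lemma 3.7 at their largest allowed order, algorithm 1 has*
$$\tau\in\Theta\big(d^{\max(1,2/\nu)}\big)\ \text{ for the HMC and }\nu\ne2,$$
$$\tau\in\Theta\big(d^{1+2/\nu}\big)\ \text{ for random walk Metropolis and }\nu<2 .$$

*Proof.* Each component of the force is bounded, so the HMC has $\Delta\le C$ and $\delta\ge c$. For random walk Metropolis, both $\Delta$ and $\delta$ are of order $d^{-1/2}$. Combine theorems 2 and 3. ∎

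## 4 Conclusion

A radial update does not have to confine the chain on each ray. In combination with a local sampler, the plain rescaling $x\mapsto\mathrm e^\gamma x$ gives exponential convergence on targets for which no suitable substitution exists, and it does so at a polynomial rate. For the HMC on centred products of $n$ Student-$t$ factors with bounded condition number, the worst-case relaxation time is of order $n$ for $\nu>2$ and of order $n^{2/\nu}$ for $\nu<2$.

The lower bound also marks the limit of the method. Ref. [1] samples a one-dimensional law with $\nu=0.01$ efficiently. For $d$ independent copies of such a tail, as in (1), the relaxation time is at least of order $d^{200}$, whichever radial update is used.

We have not determined whether the logarithm at $\nu=2$ is necessary, nor the optimal dependence on $\kappa$ and $\rho$.

## A Collection of proofs

Write $\psi_j(r)=\frac{b_j}2\ln(1+r^2)$. Then $|\psi_j^{(m)}(r)|\le C(1+|r|)^{-m}$ for $m=1,2,3$.

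*Proof of equation (3).* For coordinatewise potentials this is part of the definition. For Student potentials, $DV=\sum_j\varphi_j(a_j\cdot x)$ with $\varphi_j(s)=s\,\psi_j'(s-y_j)$. Writing $r=s-y_j$, we have
$$|\varphi_j'(s)|\le C\,\frac{1+|y_j|}{1+|r|},\qquad|s|\le(1+|y_j|)(1+|r|).$$
Since $A^TA\preceq1$, both $|D^2V|$ and $|\nabla DV|^2$ are at most $C\sum_j(1+y_j^2)$. ∎

*Proof: Latent variables, lemma 3.6.* We follow Helffer's coordinatewise use of the Bochner formula, as presented in Ref. [16]. The marginal is proportional to $\mathrm e^{-\Psi}$, where
$$\Psi(t)=\tfrac12\sum_j(w_j-b_jt_j)+\tfrac12\ln\det Q .$$
By Cauchy–Binet, $\det Q$ is a positive combination of exponentials of linear functions of $t$, so $\ln\det Q$ is convex. Also $\partial_j\ln\det Q=w_ja_j^TQ^{-1}a_j\le1$. Hence
$$\nabla^2\Psi\succeq\tfrac12W,\qquad\partial_j\Psi\le\tfrac12(w_j-\nu).$$
For $g\in C_c^\infty$ we have $\mathbb E[g^2\partial_j\Psi]=2\,\mathbb E[g\,\partial_jg]$. Young's inequality then gives
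$$\mathbb Eg^2\le\frac2\nu\,\mathbb E[w_jg^2]+\frac{16}{\nu^2}\,\mathbb E(\partial_jg)^2 .$$
Take $g=\partial_j\phi$ with $\phi\in C_c^\infty$ and sum over $j$. With $\mathcal L=\sum_j\partial_j^2-\nabla\Psi\cdot\nabla$ and $|\cdot|_F$ the Frobenius norm, the Bochner formula yields
$$\mathbb E|\nabla\phi|^2\le C\,\mathbb E\big[|\nabla^2\phi|_F^2+\nabla\phi^T\nabla^2\Psi\,\nabla\phi\big]=C\,\mathbb E(\mathcal L\phi)^2 .$$
This inequality for all $\phi\in C_c^\infty$ is equivalent to the Poincaré inequality with the same constant [24, Prop. 4.8.3]. ∎

*Proof: Local samplers, lemma 3.7.* Both kernels preserve bounded continuous functions, by dominated convergence. It suffices to show two things: the rejection probability is at most $\frac14$ everywhere, and proposals from points within distance $\delta$ differ by at most $\frac14$ in total variation.

Since $A^TA\preceq1$, for every vector $\eta$ we have
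$$|\nabla V|\le C\sqrt n,\qquad|\nabla^2V|_{\rm op}\le C,\qquad|\nabla^3V[\eta]|_F=\big|A^T\operatorname{diag}\big(\psi_j'''\,a_j\cdot\eta\big)A\big|_F\le C|\eta| .$$
Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$.

(a) We have $\mathbb E|V(x+\epsilon\xi)-V(x)|\le C(\epsilon\sqrt n+\epsilon^2d)\le\frac14$. The Gaussian proposals differ by at most $|x-x'|/\epsilon$.

(b) Let $T=m\epsilon$. With initial momentum $\xi$, the leapfrog positions are
$$q_k=x+k\epsilon\xi-\epsilon^2\sum_{l<k}\omega_l(k-l)\,\nabla V(q_l),$$
where $\omega_0=\frac12$ and $\omega_l=1$ otherwise. The coefficients of the forces sum to $(k\epsilon)^2/2$.

Put $s_k=q_{k+1}-q_k$ and $g_k=\nabla V(q_k)$. The energy error equals
$$\sum_{k<m}\Big[V(q_{k+1})-V(q_k)-\tfrac12s_k\cdot(g_k+g_{k+1})\Big]+\frac{\epsilon^2}8\big(|g_m|^2-|g_0|^2\big).$$
By the error bound for the trapezoidal rule, each bracket has modulus at most $C\sum_j|a_j\cdot s_k|^3$. Moreover $s_k=\epsilon\xi-\epsilon^2\sum_{l\le k}\omega_lg_l$. The expected absolute energy error is therefore at most $C\epsilon^2(n+M)$, where $M=\sup_x\sum_j|a_j\cdot\nabla V(x)|^3$. In general $M\le Cn^{3/2}$, and bounded row sums of $AA^T$ give $M\le Cn$. This bounds the rejection probability.

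For the overlap we compensate a shift of $x$ by a shift of $\xi$, as in Refs. [19, 20]. For small $T$, induction on $k$ gives
$$|\partial_xq_k|_{\rm op}\le2,\qquad|\partial_\xi q_k-k\epsilon|_{\rm op}\le k\epsilon/2 .$$
For a unit vector $e$, define
$$\lambda=(\partial_\xi q_m)^{-1}(\partial_xq_m)e,\qquad\eta_k=(\partial_xq_k)e-(\partial_\xi q_k)\lambda .$$
Then $|\lambda|\le4/T$, $|\eta_k|\le8$ and $\eta_m=0$. The derivative $Y_k$ of $\eta_k$ with respect to $\xi$, with $\lambda$ held fixed, satisfies
$$Y_k=-\epsilon^2\sum_{l<k}\omega_l(k-l)\big(\nabla^2V(q_l)\,Y_l+\nabla^3V(q_l)[\eta_l]\,\partial_\xi q_l\big).$$
Thus $|Y_k|_F\le CT^3$. Differentiating $\eta_m=0$ gives $Y_m=(\partial_\xi q_m)\,\partial_\xi\lambda$, so $|\partial_\xi\lambda|_F\le CT^2$.

For $\phi\in C_c^\infty$, Gaussian integration by parts gives
$$e\cdot\nabla_x\mathbb E\phi(q_m)=\mathbb E\big[\phi(q_m)(\lambda\cdot\xi-\operatorname{div}_\xi\lambda)\big],$$
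$$\mathbb E(\lambda\cdot\xi-\operatorname{div}_\xi\lambda)^2\le\mathbb E|\lambda|^2+\mathbb E|\partial_\xi\lambda|_F^2\le C/T^2 .$$
The proposals from $x$ and $x'$ therefore differ by at most $C|x-x'|/T$ in total variation. ∎

## B Proof of the lower bound

*Proof of theorem 3.* Write $\mathcal E(f)=\langle f,(1-\mathcal P)f\rangle$. If $f$ is constant on rays, then $\langle f,\mathcal R'\mathcal Pf\rangle=\langle f,\mathcal Pf\rangle$. The norm of $\mathcal R'\mathcal P$ on mean-zero functions is thus at least $1-\mathcal E(f)/\operatorname{Var}f$, so
$$1+\tau(\mathcal R'\mathcal P)\ge\frac{\operatorname{Var}f}{2\,\mathcal E(f)}.\tag{14}$$
We use one such function for each slow mode of section 2.1.

*Ratio of large coordinates.* Split the coordinates into two halves, and let $M_1,M_2$ be the maxima of $|x_i|$ over each half. Put $f=(M_1-M_2)/(M_1+M_2)$.

For $s\ge1$, the probability $\mathbb P(|x_i|>s)$ lies between $cs^{-\nu}$ and $Cs^{-\nu}$. Hence the event $\{M_1>2d^{1/\nu},\,M_2\le d^{1/\nu}\}$ has probability at least $c$, and so does its mirror image. On these events $f\ge\frac13$ and $f\le-\frac13$, respectively. Thus $\operatorname{Var}f\ge c$.

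Using also $\mathbb P(|x_i|\le s)\le Cs$, we obtain for $d\ge6$
$$\mathbb EM_k^{-2}=2\int_0^\infty s^{-3}\,\mathbb P(M_k\le s)\,\mathrm ds\le C\mathrm e^{-cd}+2\int_1^\infty s^{-3}\mathrm e^{-cds^{-\nu}}\,\mathrm ds\le Cd^{-2/\nu}.$$

Let $(x,x')$ be a stationary step of $\mathcal P$. Since $f=\tanh\big(\frac12\ln(M_1/M_2)\big)$,
$$|f(x)-f(x')|\le2\sum_{k=1}^2\min\big(1,|\ln(M_k/M_k')|\big).$$
By reversibility, the second moment of the $k$-th summand is twice its contribution from the event $M_k'<M_k$. On this event, if $i$ is the index attaining $M_k$, then
$$\min\big(1,\ln(M_k/M_k')\big)\le2\,\frac{M_k-M_k'}{M_k}\le2\,\frac{|x_i-x_i'|}{M_k}.$$
Therefore $\mathcal E(f)\le C\Delta^2d^{-2/\nu}$, and (14) gives the bound $c\,d^{2/\nu}/\Delta^2$.

*One large coordinate against the rest.* Put
$$\ell_i=\ln|x_i|,\qquad U=\frac1{d-1}\sum_{i\ge2}(\ell_i-\mathbb E\ell_i),\qquad\phi(s)=(1-|s|)_+ .$$
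For $z\ge1$, consider the mean-zero functions
$$f_0=\operatorname{sgn}(x_1)\,\phi(\ell_1-z),\qquad f=\operatorname{sgn}(x_1)\,\phi(\ell_1-U-z).$$
The function $f$ is constant on rays.

The density of $\ell_1$ at $s$ is at most $C\mathrm e^{-\nu s}$ for all $s$, and at least $c\,\mathrm e^{-\nu s}$ for $s\ge0$. Hence $\|f_0\|^2$ and $\mathbb E|f_0|$ are both of order $\mathrm e^{-\nu z}$. Since $f_0$ is $\mathrm e^{1-z}$-Lipschitz in $x_1$,
$$\mathcal E(f_0)\le\mathrm e^{1-z}\Delta\,\mathbb E|f_0|\le C\Delta\,\mathrm e^{-z}\|f_0\|^2 .$$
Letting $z\to\infty$ proves $\tau(\mathcal P)=\infty$.

Next, $|f-f_0|\le|U|$, and the difference vanishes unless $\ell_1$ lies within distance one of $z$ or of $z+U$. The $\ell_i$ are independent and have exponential moments near zero. So for $d\ge d_0$,
$$\|f-f_0\|^2\le C\mathrm e^{-\nu z}\,\mathbb E\big[U^2\mathrm e^{\nu|U|}\big]\le C\mathrm e^{-\nu z}\big(\mathbb EU^4\;\mathbb E\mathrm e^{2\nu|U|}\big)^{1/2}\le\frac Cd\,\|f_0\|^2 .$$
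After enlarging $d_0$, this gives $\operatorname{Var}f\ge\frac14\|f_0\|^2$. Also
$$\mathcal E(f)\le2\,\mathcal E(f_0)+4\|f-f_0\|^2\le C\big(\Delta\,\mathrm e^{-z}+d^{-1}\big)\|f_0\|^2 .$$
Letting $z\to\infty$ in (14) gives the bound $cd$. ∎
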